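# A Short Proof That Shallow Product Unit Networks Have Superlinear VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmitt proved that product unit networks with two hidden layers can have VC dimension $\Omega(W\log k)$, where $W$ counts the weights and $k$ the nodes. We give a short, explicit proof of his theorem, for the same range of parameters and with the bound larger by a factor of $3/2$. The points to be shattered are indexed by the entries of a matrix, and a single product unit picks out any rectangle with few rows. A plain sum of product units then does all the work, so one hidden layer is already enough.

## 1 Introduction

A product unit, as proposed by Durbin and Rumelhart [3], raises each of its inputs to an adjustable power and multiplies the results. On positive inputs it is a linear unit in logarithmic coordinates. Networks can achieve more per weight than single linear units: Schmitt [9, 10] showed that two hidden layers of product and linear units suffice for a Vapnik-Chervonenkis (VC) dimension that is superlinear in the number of weights.

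Schmitt's proof goes through an auxiliary network with activation function $1+1/\cosh$. It groups points in general position by their label patterns and passes a hyperplane through each group. The hyperplanes are then perturbed, and the weights are scaled up until the unwanted contributions are negligible. Finally, each auxiliary unit is simulated by two product units, two linear units, and a division. The peaked activation function is there because a hyperplane may have points on both sides, and a single exponential cannot be small on both.

In this paper we place the points so that only one side is occupied. The logarithm of a unit's output will be a negative multiple of a squared integer plus $0$ or $1$. The unit therefore outputs $1$ on the points it is meant to select and is small on all others. This removes the auxiliary network, the general position argument, the perturbation, the limit, and the simulation. It also shows that the VC dimension is superlinear for one hidden layer, a case left open in [9].

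The ingredients have earlier sources. We keep from [9] the exponentiated inputs, the unit vectors that index the columns, and the grouping of equal label patterns into blocks of bounded size. Decomposing a Boolean matrix into rectangles by grouping equal rows goes back to Lupanov [7], and Sakurai [8] used a related construction for threshold networks (see [1, Chapter 6]). Squaring a polynomial with prescribed roots is the classical way to show that cyclic polytopes are neighborly [4]. Our contribution is to use this device to get one rectangle from one product unit.

The order of magnitude of the bound can also be reached from later work in geometry. Csikós, Mustafa, and Kupavskii [2] proved that unions of $K$ half-spaces in $\mathbb{R}^n$, $n\ge4$, have VC dimension $\Omega(nK\log K)$, and on a finite set a sum of steep exponentials can imitate such a union. Their proof rests on a lemma about families of boxes [6]. A recent self-contained version by Kalmanovich and Kontorovich [5, Lemmas 3.1–3.3] uses a switching network for permutations, a lifting of rectangles to $\mathbb{R}^4$, and a direct sum of coordinate blocks. That route has the merit of working in fixed dimension. It is longer, however, and the construction in [5] yields at most $(n/8)K\log K$ points. Schmitt's bound requires about twice as many from $K$ product units when $1\ll\log K\ll n$. The proof below uses no result from any of these papers.

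## 2 Networks and Shattering

A *product unit* with real weights $w_1,\dots,w_n$ computes $x_1^{w_1}\cdots x_n^{w_n}$. We apply it to positive inputs only. A *linear unit* computes a weighted sum of its inputs, possibly with a bias, which then counts as a weight. Networks are feedforward and have one output node, and each weight is either *fixed* or *adjustable*.

A network *accepts* an input if its output is at least $1$. It *shatters* a finite set $S$ if, for each $S_1\subseteq S$, some setting of the adjustable weights makes it accept the points of $S_1$ and no other points of $S$. Its *VC dimension* is the largest size of a set it shatters.

We write $\log$ for the logarithm to base $2$. The bracket $[j\notin L]$ equals $1$ if $j\notin L$ and $0$ otherwise.

## 3 Superlinear Lower Bound from Sums of Product Units

Without the factor $3/2$, the following statement is the main theorem of Schmitt [9, Theorem 1].

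**Theorem 1.** *For all natural numbers $n,k$ with $k\le 2^{n+2}$ there is a network on $n$ inputs with a first hidden layer of product units, a second hidden layer of linear units, and a product unit as output node, that has at most $k$ hidden nodes, $2n\lfloor k/4\rfloor$ adjustable weights, $7\lfloor k/4\rfloor$ fixed weights, and VC dimension at least*
$$\tfrac32\,\bigl(n-\lfloor\log(k/4)\rfloor\bigr)\cdot\lfloor k/8\rfloor\cdot\lfloor\log(k/8)\rfloor .$$

The whole construction is in the next lemma. After it, only parameters remain to be chosen.

**Lemma 2.** *Let $h,q,r$ be positive integers, let $n\ge 2q+r$, and let $K\ge h+2^r$. Then the sum of $K$ product units on $n$ inputs shatters a set of $hqr$ points.*

*Proof.* Put $\varepsilon=1/(K+1)$, $T=\{-1,\dots,-hq\}$, and $J=\{1,\dots,r\}$. We shatter the $hqr$ distinct points
$$x(t,j)=\bigl(\varepsilon^{t},\varepsilon^{t^2},\dots,\varepsilon^{t^{2q}},\,1,\dots,1,\varepsilon,1,\dots,1\bigr)\in\mathbb{R}^n,\qquad (t,j)\in T\times J,$$
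where the lone $\varepsilon$ is in position $2q+j$.

Consider a rectangle $B\times L\subseteq T\times J$ with $|B|\le q$. Expand
$$\prod_{s\in B}(t-s)^2=a_0+a_1t+\dots+a_{2q}t^{2q},$$
and take the product unit with weights
$$w_i=a_i\quad(1\le i\le 2q),\qquad w_{2q+j}=a_0+[j\notin L]\quad(j\in J),\tag{1}$$
any remaining weights being $0$. On $x(t,j)$ it outputs $\varepsilon^{E}$, where
$$E=\prod_{s\in B}(t-s)^2+[j\notin L].$$
This is a nonnegative integer that vanishes exactly when $(t,j)\in B\times L$. So the unit outputs $1$ on the rectangle and a value in $(0,\varepsilon]$ off it.

Now regard a subset of the points as a $0$-$1$ matrix with rows indexed by $T$ and columns by $J$. List the rows so that equal rows are consecutive, and cut the list into $h$ pieces of $q$ rows. Cut it also wherever two neighboring rows differ, which happens fewer than $2^r$ times. This gives at most $K$ blocks, each consisting of at most $q$ equal rows. The ones in a block $B$ therefore form a rectangle $B\times L$.

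Use the unit (1) for each of these rectangles, and take $B=L=\emptyset$ for any units left over. At a one of the matrix, some unit outputs $1$, so the sum is at least $1$. At a zero, the sum is at most $K\varepsilon<1$. $\square$

*Proof (Theorem 1).* Let $c=\lfloor k/4\rfloor$. If $c=0$, the bound is $0$ and a network without connections will do. Otherwise take $K=2c$ product units with $n$ adjustable weights each, add their outputs in one linear unit, and pass the sum to the output node with exponent $1$.

This network has only $2c+1$ fixed weights. To have exactly $7c$, add $c$ linear units, each with bias $1$ and joined to the output node with exponent $1$. Attach them to the first hidden layer by $3c-1$ connections of weight $0$, which is possible since $c\le 3c-1\le 2c^2$. The new units merely multiply the output by $1$, and there are $3c+1\le k$ hidden nodes in all.

Let $m=n-\lfloor\log(k/4)\rfloor$, which is nonnegative because $k\le2^{n+2}$. If $m=0$ or $k<16$, the bound is $0$. Otherwise put
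$$h=3\lfloor k/8\rfloor,\qquad q=\lceil m/2\rceil,\qquad r=\lfloor\log(k/8)\rfloor .$$
Then $2q+r\le m+1+r=n$ and $h+2^r\le4\lfloor k/8\rfloor\le K$. By Lemma 2, the network shatters $hqr\ge\frac32\,m\lfloor k/8\rfloor r$ points. $\square$

Any output threshold $\theta>0$ could replace $1$. Adding $\log_\varepsilon\theta$ to all the weights $w_{2q+j}$ multiplies the output at each point $x(t,j)$ by $\theta$.

In terms of the number of weights we obtain the following bound, which contains [9, Corollary 4].

**Corollary 3.** *Let $16\le k\le2^{n/2+2}$ and $W=nk$. Some network of product and linear units with $n$ inputs, at most $k$ hidden nodes in two layers, and at most $W$ weights has VC dimension at least $(3W/64)\log(k/16)$. The same holds with a single hidden layer of product units and a linear output node.*

*Proof.* The hypothesis forces $n\ge4$, so the network of Theorem 1 has $(2n+7)\lfloor k/4\rfloor\le W$ weights. The bound follows from
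$$n-\lfloor\log(k/4)\rfloor\ge n/2,\qquad \lfloor k/8\rfloor\ge k/16,\qquad \lfloor\log(k/8)\rfloor\ge\log(k/16).$$
For the last assertion, keep only the first hidden layer and the unit that sums it. The function computed is unchanged. $\square$

## 4 Superlinear Lower Bound for Sums of Monomials

The construction needs neither negative nor fractional weights. By a *monomial* we mean a product unit whose weights are nonnegative integers. Schmitt [11] proved the lower bound $nK+1$ for polynomials with $K$ monomials in $n$ variables. Lemma 2 gives a superlinear bound, even for unweighted sums.

**Corollary 4.** *If $4\le K\le2^{n/2}$, the class of sums of $K$ monomials in $n$ variables has VC dimension at least $(nK/8)\lfloor\log(K/2)\rfloor$.*

*Proof.* The elements of $T$ are negative integers, so all weights in (1) are nonnegative integers. Apply Lemma 2 with $r=\lfloor\log(K/2)\rfloor$, $h=K-2^r$, and $q=\lfloor(n-r)/2\rfloor$. Here $h\ge K/2$ and $1\le r\le n/2-1$, and hence $q\ge(n-r-1)/2\ge n/4$. $\square$

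## 5 Conclusions

Schmitt's lower bound follows from two facts. The ones of a Boolean matrix with $hq$ rows and $r$ columns split into at most $h+2^r$ rectangles with at most $q$ rows each. On suitable points in dimension $2q+r$, one product unit picks out any such rectangle. Squaring the polynomial doubles the number of inputs spent on the rows, but the cost is recovered because a rectangle now takes one product unit instead of two.

Neither a second hidden layer nor division is therefore needed for superlinear VC dimension. We have proved lower bounds only, and we leave open whether $W\log k$ is the true order for one hidden layer.
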